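\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{A Square-Root Law for Global Aggregations in Differentially Private Multi-Tier Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-tier federated learning (FL) aims to replace expensive global aggregations by cheap local ones. Under differential privacy (DP) it has been unclear how far this can go, because every aggregation at an untrusted node consumes privacy budget, and noisy local training has a bias that averaging does not remove. We answer the question for convex learning, up to logarithmic factors. Suppose the cloud serves $N$ statistically alike subnetworks, each of which could reach excess risk $\alpha_1$ by training privately on its own. We give a protocol with $T$ global aggregations and excess risk $O(\alpha_1/\sqrt N)+\widetilde O(\alpha_1/T)$, for any pattern of trusted and untrusted nodes. Hence $\widetilde O(\sqrt N)$ global aggregations give the full benefit of collaboration, with no smoothness assumption and only logarithmic dependence on the dimension, the sample size and the accuracy. The protocol uses the DP noise itself to make local training unbiased for a convex surrogate. We then prove a matching lower bound $\widetilde\Omega(\alpha_1/T)$ when the dimension and the subnetworks are polynomially large. It holds for every private protocol, with arbitrary messages, local computation and interaction inside each subnetwork. It also implies that local aggregation at untrusted nodes saves a polynomial factor in global aggregations.
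\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Differential Privacy, Hierarchical Networks, Round Complexity
\end{IEEEkeywords}

\section{Introduction}
In large federated learning (FL) systems, devices reach the cloud through several tiers of edge and fog nodes. A global aggregation crosses all of these tiers and is costly in delay and energy. A local aggregation stays inside one subnetwork. The main reason to use the hierarchy is to perform many local aggregations and few global ones.

Lin, Chen, Han and Brinton~\cite{source} study this architecture under differential privacy (DP), when only some intermediate nodes are trusted. Their method {\tt M$^2$FDP} adds Gaussian noise wherever a model first reaches an untrusted node. The privacy term in their convergence bound grows with the fourth power of the local training interval, and their controller accordingly gives up accuracy to save global aggregations. This leaves open whether such a trade-off is inherent, and what its true form is. There are two obstacles.
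\begin{itemize}
\item \textit{Bias of noisy local training.} Between global aggregations, a subnetwork with an untrusted root sees its objective only through its own DP noise, which is much larger than that of the whole network. Training is nonlinear, so this noise biases the local model. All subnetworks share the bias, and averaging at the cloud leaves it intact.
\item \textit{Unrestricted local interaction.} A lower bound cannot simply count messages. A subnetwork may interact for arbitrarily long between global aggregations, and its messages need not be gradients.
\end{itemize}
We address the following questions.
\begin{enumerate}
\item \textit{How many global aggregations are needed to obtain the full benefit of private collaboration, and what accuracy is possible with fewer?}
\item \textit{Do local aggregations at untrusted nodes help at all?}
\end{enumerate}

\subsection{Related Work}
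Trusted intermediate aggregators were proposed in~\cite{hdp} and analyzed for any number of tiers in~\cite{source}. For convex losses without a trusted server, Lowy and Razaviyayn~\cite{lr} determined the optimal excess risk, up to logarithms, among protocols whose privacy follows by composition. Gao et al.~\cite{gao} attain this risk for heterogeneous data with improved communication. Their round counts are polynomial in the inverse of the target risk, so they grow with the amount of data. Auddy, Peng and Paul~\cite{app} give minimax bounds for multi-round private federated estimation. In a hierarchy with $N$ statistically alike subnetworks, another option is to pass the model through the subnetworks one at a time, which takes $N$ rounds. We know of no earlier method that achieves the full accuracy for general convex losses in $\widetilde O(N^{1-\Omega(1)})$ rounds.

Round lower bounds for locally private convex optimization were proved for protocols that query local oracles~\cite{stu}, and for non-interactive protocols~\cite{df}. The non-private bounds of~\cite{as,wbss} also restrict how the losses are accessed. In particular, Woodworth et al.~\cite{wbss} show that with generic gradient noise, local steps cannot substantially beat the better of minibatching and a single machine. Our upper bound avoids this conclusion because DP noise is isotropic and Gaussian.

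Our proofs use several known ideas. The surrogate in our protocol is the local entropy of Chaudhari et al.~\cite{entropy}, who estimate its gradient by Langevin dynamics and who also used it for parallel training~\cite{parle}. The connection between Langevin dynamics and DP appears in~\cite{wfs}, and the stability of regularized Gibbs measures in~\cite{gll}. Our outer loop is Lan's accelerated method~\cite{lan}, with bias treated as in~\cite{dasp}. The lower bound follows the round-by-round pattern of pointer chasing~\cite{nw}. It uses moment matching along a hidden direction~\cite{dks}, and a higher-moment version of the log-Sobolev bound on mutual information in~\cite{alpc}.

\subsection{Outline and Summary of Contributions}
\begin{itemize}
\item We give a protocol (Sec.~\ref{sec:method}) that adds noise at the same nodes as {\tt M$^2$FDP} and has excess risk $O(\alpha_1/\sqrt N)+\widetilde O(\alpha_1/T)$ after $T$ global aggregations (Theorem~\ref{thm:up}). Here $\alpha_1$ is the risk of one subnetwork training alone.
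\item We prove that every private protocol has excess risk $\widetilde\Omega(\alpha_1/T)$, already for least-absolute-deviation regression with i.i.d.\ records (Theorem~\ref{thm:low}). This determines the minimax risk for $2\le T\le\sqrt N$ in sufficiently large networks (Corollary~\ref{cor:tight}).
\item We show that protocols without local aggregation need polynomially more global aggregations (Corollary~\ref{cor:flat}), and we draw consequences for scheduling (Sec.~\ref{sec:control}).
\end{itemize}

\section{Preliminaries and System Model}
This section defines privacy, the network and the learning task. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|X\|_q=(\E|X|^q)^{1/q}$, and $A\lesssim B$ if $A\le CB$ for an absolute constant $C$.

\subsection{Differential Privacy (DP)}
\begin{definition}[\cite{dr}]
A randomized map $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in E]\le e^\epsilon\Pr[\mathcal M(x')\in E]+\delta$ for all events $E$ and all datasets $x,x'$ that differ in one record.
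\end{definition}
Throughout, $0<\epsilon\le1$ and $0<\delta\le1/e$.

\subsection{Multi-Tier Network System Model}
\textbf{System architecture}: The network is a tree of any depth, with the cloud at the root and devices at the leaves. The subtrees below the $N$ children of the cloud are the \emph{subnets}. Each subnet holds $n$ records.

\textbf{Threat model}: As in~\cite{source}, intermediate nodes are labeled secure or insecure, ancestors of insecure nodes are insecure, and the cloud is insecure. All nodes follow the protocol. A \emph{trust component} is a maximal subtree without insecure nodes; it may be a single device. Each subnet has $\kappa$ components. The \emph{transcript} consists of all messages sent or received by insecure nodes. A protocol is private if its transcript is $(\epsilon,\delta)$-DP.

\textbf{Protocols}: A protocol with $T$ global aggregations has $T$ rounds. During a round, each subnet runs an arbitrary interactive protocol, and different subnets do not communicate. At the end of the round the cloud may collect and broadcast the entire transcript. The cloud computes the output from the final transcript. Components have independent private coins, unlimited computation and memory, and may speak in every round.

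Transcripts are bit strings of arbitrary but bounded length. We describe our own protocol with real-valued messages. Rounding them to a fine finite grid preserves privacy and changes the risk arbitrarily little.

\subsection{Machine Learning Model}
A record $z$ has loss $\ell(z;w)$ for $w\in\R^d$. Let $F_c$ be the average loss of the records in subnet $c$, and let $F=\E F_c$ be the population loss, assumed finite. Let $w^*$ minimize $F$ over the ball $\{|w|\le D\}$. The excess risk of an output $\widehat w\in\R^d$ is $\E F(\widehat w)-F(w^*)$.

\section{Proposed Methodology}\label{sec:method}
The protocol uses a Lipschitz constant $G$ and a dissimilarity level $\zeta$, defined in Sec.~\ref{sec:assume}. Put
\begin{equation}\label{eq:sigma}
\mu=\frac{\epsilon}{\sqrt{8\log(1/\delta)}},\qquad
\sigma_{\rm p}=\frac{2G\sqrt{d\kappa}}{n\mu},\qquad
\sigma=\zeta+\frac G{\sqrt n}+\sigma_{\rm p},\qquad \alpha_1=\sigma D .
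\end{equation}
Thus $\alpha_1$ is the usual risk bound for one subnet that trains privately by itself.

We may assume that the losses are $\beta$-smooth for some finite $\beta$. Otherwise, convolve them with a Gaussian of standard deviation $\alpha_1/(G\sqrt{dN})$. This preserves the assumptions below and changes $F$ by at most $\alpha_1/\sqrt N$. The value of $\beta$ affects only the number of local aggregations.

\subsection{Model Training Timescales}
Fix $2\le T\le N$. Each round uses a fresh batch of $\lfloor N/T\rfloor$ subnets, and each of them performs $K$ local aggregations with step size $\eta$. We set
\begin{gather*}
\varrho=1+G/\sigma,\qquad \Lambda=\log(eT\varrho),\qquad \lambda=\sigma\Lambda T/D,\\
K=2\big\lceil64\Lambda(1+\beta/\lambda)^2T^4\varrho^2\big\rceil,\qquad \eta=\frac{4\Lambda}{\lambda K}.
\end{gather*}
For the cloud's step size $\eta_0$ we set
\[
B=\frac{\sigma\sqrt\Lambda}{T^2\varrho},\qquad
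\bar\sigma^2=B^2+\frac{26\sigma^2T}{N},\qquad
\eta_0=\min\Big\{\frac1{4\lambda},\frac{D}{\bar\sigma T^{3/2}}\Big\}.
\]

\subsection{Training and Aggregations}
\textbf{Local aggregations}: Subnet $c$ receives an anchor $y$ and sets $w^0=y$. For $k=0,\dots,K-1$, each component sums the gradients of its records at $w^k$, adds $\mathcal N(0,4G^2K\mu^{-2}I)$ noise, and sends the result upward. The root of the subnet adds these messages, divides by $n$, and broadcasts
\begin{equation}\label{eq:local}
w^{k+1}=w^k-\eta\big(\nabla F_c(w^k)+\lambda(w^k-y)+\xi^k\big),
\qquad \xi^k\sim\mathcal N\big(0,\tfrac{K\sigma_{\rm p}^2}{d}I\big).
\end{equation}
Here $\xi^k$ is the aggregated DP noise. The subnet returns $\bar w_c(y)=\frac2K\sum_{K/2<k\le K}w^k$.

\textbf{Global aggregations}: Set $a^0=\bar y^0=0$. In round $t=1,\dots,T-1$, the cloud sends the anchor
\[
y^t=\frac{(t-1)\bar y^{t-1}+2a^{t-1}}{t+1}
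\]
to batch $t$. It computes the batch average $g^t$ of $\lambda(y^t-\bar w_c(y^t))$ and updates
\[
a^t=\mathrm{Proj}_{\{|a|\le D\}}\big(a^{t-1}-t\eta_0g^t\big),\qquad
\bar y^t=\frac{(t-1)\bar y^{t-1}+2a^t}{t+1}.
\]
In round $T$ it outputs $\widehat w=\bar w_c(\bar y^{T-1})$ for one subnet $c$ of the last batch.

\subsection{DP Mechanisms}
\begin{proposition}\label{prop:dp}
If all losses are $G$-Lipschitz, the protocol is $(\epsilon,\delta)$-DP for arbitrary datasets.
\end{proposition}

\section{Convergence Analysis}
We state the main results and then the lemmas behind them. Full proofs are in the appendix.

\subsection{Analysis Assumptions and Quantities}\label{sec:assume}
\begin{assumption}[Losses]\label{as:loss}
Each $\ell(z;\cdot)$ is convex and $G$-Lipschitz on $\R^d$.
\end{assumption}
\begin{assumption}[Subnets]\label{as:sub}
The subnets are i.i.d. Each draws a type $\omega$. Given $\omega$, its records are independent, though not necessarily identically distributed. With $F^\omega=\E[F_c\mid\omega]$, the function $F^\omega-F$ is $\zeta$-Lipschitz.
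\end{assumption}
The devices inside a subnet may therefore be arbitrarily heterogeneous. Only differences between whole subnets enter $\zeta$, and $\zeta=0$ for i.i.d.\ records. We call the network \emph{regular} if every component holds the same number $s=n/\kappa$ of records. The case $s=1$ is local DP.

\subsection{The Square-Root Law}
\begin{theorem}[Upper bound]\label{thm:up}
Under Assumptions~\ref{as:loss} and~\ref{as:sub}, for $2\le T\le N$, the protocol of Sec.~\ref{sec:method} satisfies
\[
\E F(\widehat w)-F(w^*)\lesssim \frac{\alpha_1}{\sqrt N}+\frac{\alpha_1\Lambda}{T}.
\]
\end{theorem}
For i.i.d.\ records in a regular network, the first term is the rate of~\cite{lr} for unlimited communication. The second term is no larger once $T\ge\Lambda\sqrt N$.

\begin{theorem}[Lower bound]\label{thm:low}
There are absolute constants $c_0,C_0>0$ such that the following holds. Consider a regular network with
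\begin{equation}\label{eq:regime}
d\ge(2NT)^{C_0},\qquad \kappa\ge(d/\epsilon)^7,\qquad \delta\le\frac{\epsilon}{100N\kappa}.
\end{equation}
There is a loss satisfying Assumption~\ref{as:loss} such that every $(\epsilon,\delta)$-DP protocol with $T$ global aggregations has
\[
\E F(\widehat w)-F(w^*)\ge\frac{c_0}{\log^7d}\cdot\frac{GD\sqrt{d\kappa}}{n\epsilon\,T}
\]
for some distribution of i.i.d.\ records.
\end{theorem}

\begin{corollary}\label{cor:tight}
In a regular network satisfying \eqref{eq:regime} and $s\epsilon^2\le d$, for $2\le T\le\sqrt N$, the minimax excess risk for i.i.d.\ records is $\widetilde\Theta(\alpha_1/T)$. The notation hides powers of $\log(nd/\delta)$.
\end{corollary}

Say that a protocol has \emph{no local aggregation} if, in each round, every component sends one message that does not depend on the other messages of that round. Computation inside components remains unrestricted.

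\begin{corollary}\label{cor:flat}
In a regular network, let $a$ divide $\kappa$, and suppose \eqref{eq:regime} holds with $(aN,\kappa/a)$ in place of $(N,\kappa)$. For protocols with no local aggregation, the bound of Theorem~\ref{thm:low} holds with an extra factor $\sqrt a$.
\end{corollary}
Such protocols need $\widetilde\Omega(\sqrt{aN})$ rounds to reach risk $O(\alpha_1/\sqrt N)$, whereas ours needs $\widetilde O(\sqrt N)$. The factor $a$ can be a fixed power of $d$.

\subsection{Proof Sketch and Key Intermediate Results}\label{sec:sketch}
\textbf{Upper bound}: Iteration \eqref{eq:local} is Langevin dynamics at temperature $\tau=2\Lambda\sigma_{\rm p}^2/(\lambda d)$. Its target is the Gibbs measure
\[
\nu_c(dw)\propto\exp\big(-[F_c(w)+\tfrac\lambda2|w-y|^2]/\tau\big)\,dw .
\]
The mean of $\nu_c$ is a biased estimate of the proximal point of $F$. However, it gives an exactly unbiased gradient of
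\[
\Phi=\E\Phi_c,\qquad
\Phi_c(y)=-\tau\log\int e^{-F_c/\tau}\,d\mathcal N_y,\qquad
\mathcal N_y=\mathcal N(y,\tfrac\tau\lambda I).
\]
The cloud can therefore run an accelerated method on $\Phi$, and it pays for the difference between $\Phi$ and $F$ only once.

\begin{lemma}\label{lem:phi}
The function $\Phi$ is convex and $\lambda$-smooth, and $\Phi\le F+4\Lambda^2\sigma^2/\lambda$. For fixed $y$, the mean $M_c$ of $\nu_c$ satisfies
\[
\nabla\Phi(y)=\lambda(y-\E M_c),\qquad
\|M_c-\E M_c\|_2\le\frac{2\sigma}\lambda,\qquad
\E\!\int F\,d\nu_c\le\Phi(y)+\frac{2\sigma^2}{\lambda}.
\]
\end{lemma}

\begin{lemma}\label{lem:oracle}
For fixed $y$, the estimate $\lambda(y-\bar w_c(y))$ of $\nabla\Phi(y)$ has bias at most $B$ and variance at most $13\sigma^2$. Moreover, $\E F(\bar w_c(y))\le\Phi(y)+3\Lambda\sigma^2/\lambda$.
\end{lemma}

\textbf{Lower bound}: We hide a chain of unit vectors $v_1,\dots,v_H\in\R^b$, starting from a public unit vector $v_0$. A few records carry information about one link $u_j=(v_{j-1},v_j)/\sqrt2$. All other records are \emph{null} and have zero loss. We show that a subnet's knowledge decays geometrically along the chain, so that one round reveals only about $\log d$ further vectors. The parameters are
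\begin{equation}\label{eq:params}
J=\lceil\log_2d\rceil,\quad H=TJ+1,\quad b=\lfloor d/H\rfloor,\quad \gamma=(1000H)^{-2}.
\end{equation}
By taking $C_0$ large, we may assume that $d$ exceeds any absolute constant, and that $N$, $H$ and $1/\gamma$ are below any fixed positive power of $b$.

The first step removes $\delta$. Let $\bot$ denote a component's all-null dataset. Each message depends only on its sender's data and coins and on earlier messages. Hence the probability of a partial transcript $\pi$ on datasets $(x_i)$ factors as $f_0(\pi)\prod_if_i(\pi,x_i)$. Put $R_i(\pi,x)=f_i(\pi,x)/f_i(\pi,\bot)$.

\begin{lemma}\label{lem:pure}
Any $(\epsilon,\delta)$-DP protocol can be modified, without changing $T$, so that $|\log R_i(\pi,x)|\le5\epsilon$ always. On inputs where every component has at most two non-null records, the output changes by at most $8N\kappa\delta/\epsilon$ in total variation.
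\end{lemma}

For a unit vector $u\in\R^{2b}$, let $\mathcal D_u$ be the law of $g-\ip guu+\xi u$. Here $g$ is standard Gaussian and, independently,
\[
\xi\sim(1-\varpi)\,\mathcal N(0,\gamma)+\tfrac\varpi2\mathcal N(\gamma^{-1/2},1)+\tfrac\varpi2\mathcal N(-\gamma^{-1/2},1),
\qquad\varpi=\frac{1-\gamma}{1+\gamma^{-1}-\gamma}\le\gamma .
\]
Then $\E|\xi|\le3\sqrt\gamma$ and $\E\xi^2=1$. The absolute loss therefore detects $u$, while the covariance does not. Without the second property, power iteration would find all the links in parallel. Let $\mathcal U$ be the set of vectors $(v,v')/\sqrt2$ with $v,v'$ unit vectors in $\R^b$, with its uniform measure.

\begin{lemma}\label{lem:test}
For $\phi:\R^{2b}\to[-1,1]$ let $\psi(u)=\int\phi\,d\mathcal D_u$. There is a smooth function $\bar\psi$ on the unit ball, depending linearly on $\phi$, with the following properties.
\begin{enumerate}
\item[(i)] $|\bar\psi|\lesssim J$ and $|\nabla\bar\psi|\lesssim J^3$. For an absolute constant $c_1>0$, $\int_{\mathcal U}\exp(c_1b|\nabla\bar\psi|^2/J^6)\le2$.
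\item[(ii)] For each $v$, the set of $v'$ with $|\psi-\bar\psi|>d^{-3}$ at $(v,v')/\sqrt2$ has measure at most $e^{-b/10}$.
\item[(iii)] The set of $u\in\mathcal U$ with $|\psi(u)-\int_{\mathcal U}\psi|>b^{-1.2}$ has measure at most $\exp(-b^{0.1})$.
\end{enumerate}
\end{lemma}

These bounds concern a fixed test $\phi$, whereas a protocol chooses its tests adaptively. The last lemma limits what adaptivity can gain.

\begin{lemma}\label{lem:align}
Let $\theta$ be uniform on a product of at most two unit spheres in $\R^b$. Let $Y$ have conditional density $p(y|\theta)$, positive and smooth in $\theta$, and put $S=\nabla_\theta\log p(Y|\theta)$. If $h_y\ge0$ and $\int e^{h_y}d\theta\le2$ for every $y$, then for $m\ge2$,
\[
\|h_Y(\theta)\|_m\lesssim m+\|S\|_{2m}^2/b .
\]
In particular, if the sets $E_y$ have measure at most $e^{-q}$, then $\Pr[\theta\in E_Y]\le\big(C(m+\|S\|_{2m}^2/b)/q\big)^m$.
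\end{lemma}

\section{Implications for Aggregation Control}\label{sec:control}
\textbf{Choice of $T$}: In the regime of Corollary~\ref{cor:tight}, a target risk $\alpha$ between $\alpha_1/\sqrt N$ and $\alpha_1$ costs about $\alpha_1/\alpha$ global aggregations. A controller that trades accuracy against cloud traffic can use this relation, which no protocol improves by more than logarithmic factors. Long local intervals need not hurt, since the bound of Theorem~\ref{thm:up} does not grow with $K$.

\textbf{Value of trust}: The privacy part of $\alpha_1$ is proportional to $\sqrt\kappa$. Securing one more layer of fan-in $a$ divides $\kappa$ by $a$. While the privacy term dominates, this divides the number of global aggregations needed for a fixed target by $\sqrt a$.

\textbf{Other tiers}: Both theorems can be applied at any layer whose ancestors are all insecure, by treating everything above it as the cloud. If that layer has $N_l$ nodes whose subtrees satisfy the hypotheses, the threshold for the links above it is $\widetilde\Theta(\sqrt{N_l})$ rounds.

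\section{Conclusion and Future Work}
For private convex learning over $N$ statistically alike subnetworks, about $\sqrt N$ global aggregations are sufficient for the full benefit of collaboration, and in general necessary. With fewer, the optimal risk scales as $1/T$.

Several questions remain open. Our results concern convex losses, whereas~\cite{source} also treats non-convex ones. The number $K$ of local aggregations is polynomial but large, and we have not optimized it. The lower bound needs the polynomial size conditions \eqref{eq:regime}. Finally, we do not know whether one protocol can attain $\widetilde O(\sqrt{N_l})$ rounds at all layers simultaneously.

\appendix
\subsection{Preliminaries and Outline}
We use three standard facts. Below, $W_2$ is the quadratic Wasserstein distance.

\begin{fact}\label{f:gibbs}
Let $U$ be $\lambda$-strongly convex and $\beta'$-smooth on $\R^d$, and let $\nu\propto e^{-U/\tau}$. Then $\int|w-\arg\min U|^2d\nu\le\tau d/\lambda$. For every probability measure $\nu'$ \cite{ov,bgl},
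\[
W_2(\nu',\nu)^2\le\frac{2\tau}{\lambda}\KL(\nu'\|\nu)\le\frac{\tau^2}{\lambda^2}\int\Big|\nabla\log\frac{d\nu'}{d\nu}\Big|^2d\nu'.
\]
If $\eta\le1/\beta'$, the laws $\nu^k$ of the iterates $w^{k+1}=w^k-\eta\nabla U(w^k)+\mathcal N(0,2\eta\tau I)$ satisfy \cite[Thm.~1]{dk}
\[
W_2(\nu^k,\nu)\le(1-\eta\lambda)^kW_2(\nu^0,\nu)+2(\beta'/\lambda)\sqrt{\eta\tau d}.
\]
\end{fact}

\begin{fact}[\cite{bgl,aida}]\label{f:sphere}
The uniform measure on a product of at most two unit spheres in $\R^b$ satisfies $\Ent(f^2)\lesssim b^{-1}\int|\nabla f|^2$. Consequently, a $1$-Lipschitz function is sub-Gaussian about its mean with variance proxy $O(1/b)$. Also, for vector-valued $f$ and $q\ge2$,
\begin{equation}\label{eq:poin}
\|f\|_q\le|\E f|+C\sqrt{q/b}\;\|\nabla f\|_q .
\end{equation}
\end{fact}
The vector form \eqref{eq:poin} follows by applying the scalar moment inequality of~\cite{aida} to $|f|$, and the Poincar\'e inequality to each coordinate of $f$.

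\begin{fact}[\cite{burk}]\label{f:burk}
Let $M$ be a Euclidean martingale started at zero, with quadratic variation $[M]$. For $q\ge2$,
$q^{-1}\|[M]^{1/2}\|_q\le\|M\|_q\le q\|[M]^{1/2}\|_q$.
\end{fact}

We prove the theorems and corollaries first, then the lemmas, and finally Proposition~\ref{prop:dp}.

\subsection{Proofs of Theorems~\ref{thm:up} and~\ref{thm:low} and of the Corollaries}
\begin{proof}[Proof of Theorem~\ref{thm:up}]
Let $e^t=g^t-\nabla\Phi(y^t)$. Each batch is fresh, and $\lfloor N/T\rfloor\ge N/(2T)$. By Lemma~\ref{lem:oracle}, conditionally on the past, $|\E e^t|\le B$ and $\E|e^t|^2\le\bar\sigma^2$.

Put $\Delta_t=\frac{t(t+1)}2(\Phi(\bar y^t)-\Phi(w^*))$. We have $\bar y^t-y^t=\frac2{t+1}(a^t-a^{t-1})$. Smoothness and convexity of $\Phi$ at $y^t$ give
\[
\Delta_t\le\Delta_{t-1}+t\ip{\nabla\Phi(y^t)}{a^t-w^*}+\lambda|a^t-a^{t-1}|^2 .
\]
The projection step gives
\[
t\ip{g^t}{a^t-w^*}\le\frac{|a^{t-1}-w^*|^2-|a^t-w^*|^2-|a^t-a^{t-1}|^2}{2\eta_0}.
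\]
Since $\lambda\le1/(4\eta_0)$, Young's inequality yields
\[
\Delta_t\le\Delta_{t-1}+\frac{|a^{t-1}-w^*|^2-|a^t-w^*|^2}{2\eta_0}+\eta_0t^2|e^t|^2+t\ip{e^t}{w^*-a^{t-1}} .
\]
The last term has expectation at most $2tBD$. Summing over $t<T$,
\[
\E\Phi(\bar y^{T-1})-\Phi(w^*)\lesssim\frac{\lambda D^2}{T^2}+\frac{\bar\sigma D}{\sqrt T}+BD
\lesssim\frac{\lambda D^2}{T^2}+\frac{\sigma D}{\sqrt N}+BD .
\]
By Lemmas~\ref{lem:phi} and~\ref{lem:oracle}, the excess risk exceeds the left side by at most $7\Lambda^2\sigma^2/\lambda$. Substituting $\lambda=\sigma\Lambda T/D$ and $B\le\sigma\Lambda/T$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
\textit{Step 1: the instance.} Use the parameters \eqref{eq:params}. Draw $V=(v_1,\dots,v_H)$ with independent uniform unit vectors. Put
\[
\vartheta=\frac{b}{\epsilon J^6\sqrt\kappa},\qquad p=\frac\vartheta s,\qquad t_0=\frac D{\sqrt H}.
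\]
By \eqref{eq:regime}, $\vartheta H\le d/(\epsilon\sqrt\kappa)\le d^{-2}$. For each $j\le H$, a record equals $(j,z)$ with $z\sim\mathcal D_{u_j}$ with probability $p$. Otherwise it is null. The probability that some component has three non-null records is at most $N\kappa(\vartheta H)^3\le N/\sqrt d\le0.01$.

Split the first $Hb$ coordinates of $w$ into blocks $w_1,\dots,w_H$, and let $w_0=t_0v_0$ be a constant. Define
\[
\ell((j,z);w)=\frac{G\,\mathbf 1\{|z|\le4\sqrt b\}}{4\sqrt b}\,\big|\ip z{(w_{j-1},w_j)}\big| .
\]
This loss is convex and $G$-Lipschitz.

Let $\Omega=pGt_0/(4\sqrt b)$. The point with blocks $t_0v_j$ has norm $D$. Therefore $F(w^*)\le3\sqrt{2\gamma}\,H\Omega\le0.005\,\Omega$.

Let $d_j$ be the distance from $(w_{j-1},w_j)$ to the line spanned by $u_j$. The part of $z$ orthogonal to $u_j$ is standard Gaussian, and changing its sign preserves $|z|$. Also $\Pr[|z|>4\sqrt b]\le1/8$, because $\E|z|^2=2b$. Symmetry and Cauchy--Schwarz give
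\[
F(w)\ge\frac\Omega{t_0}\big(\sqrt{2/\pi}-\sqrt{1/8}\big)\sum_jd_j\ge\frac{0.4\,\Omega}{t_0}\sum_jd_j .
\]
With $t_j=\ip{w_j}{v_j}$, we have $d_j\ge|t_j-t_{j-1}|/\sqrt2$ and $d_H\ge|w_H-t_Hv_H|$. Hence $\sum_jd_j\ge|w_H-t_0v_H|/\sqrt3$. It follows that $F(w)\ge0.2\,\Omega$ whenever $\ip{w_H}{v_H}\le0$.

Now $F\ge0$, and $\Omega\gtrsim GD\sqrt{d\kappa}/(n\epsilon TJ^7)$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\Pr[\ip{\widehat w_H}{v_H}\le0]\ge1/4 .
\end{equation}
The average of the excess risk over $V$ is then at least $0.045\,\Omega$.

\textit{Step 2: a comparison process.} Apply Lemma~\ref{lem:pure}. This changes the probability in \eqref{eq:goal} by at most $0.09$. Let $P$ be the joint law of $V$ and the modified transcript. The components' datasets are independent given $V$, so
\[
P(\pi\mid V)=P_\bot(\pi)\prod_iA_i(\pi,V),\qquad A_i(\pi,V)=\E[R_i(\pi,x_i)\mid V],
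\]
where $P_\bot$ is the law on all-null data.

We have $|R_i-1|\le150\epsilon$. Let $\phi_{ij\pi}(z)$ be the value of $(R_i-1)/(150\epsilon)$ on a dataset whose only non-null record is $(j,z)$, averaged over the position of that record. Let $\psi_{ij\pi}$ and $\bar\psi_{ij\pi}$ be the functions from Lemma~\ref{lem:test}. With $\alpha=150\epsilon\vartheta(1-Hp)^{s-1}$,
\begin{equation}\label{eq:A}
A_i=1+\alpha\sum_j\psi_{ij\pi}(u_j)+O\big(\epsilon(\vartheta H)^2\big),
\qquad\alpha\sqrt\kappa\lesssim b/J^6 .
\end{equation}

In round $t$, put $f=(t-1)J$ and define
\[
\widetilde A_i=1+\alpha\Big[\sum_{j\le f}\psi_{ij\pi}(u_j)+\sum_{f<j\le f+J}\bar\psi_{ij\pi}(u_j)+\sum_{j>f+J}\int_{\mathcal U}\psi_{ij\pi}\Big].
\]
Both $A_i$ and $\widetilde A_i$ lie in $[1/2,2]$. Under $P$, given $V$ and $\pi$, a speaking component $i$ sends the bit $o$ with probability
\[
P_\bot(o\mid\pi)\,A_i(\pi o,V)/A_i(\pi,V).
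\]
Define $Q$ by the same rule, with the current round's $\widetilde A_i$ in place of $A_i$. These probabilities sum to one, because $\sum_oP_\bot(o\mid\pi)R_i(\pi o,\cdot)=R_i(\pi,\cdot)$ and $\widetilde A_i$ is an affine function of $R_i(\pi,\cdot)$.

Under $Q$, the first $t$ rounds depend on $V$ only through $v_1,\dots,v_{tJ}$. In particular, the whole transcript is independent of $v_H$, so the event in \eqref{eq:goal} has $Q$-probability at least $1/2$. It remains to show that $\mathrm{TV}(P,Q)\le0.1$.

\textit{Step 3: knowledge decays along the chain.} Fix a round $t$ and a subnet. Until the end of Step 4, $i$ ranges over the components of this subnet. All norms are taken under $Q$. Let $\pi_0$ be the transcript before the round, and let $\pi_1$ extend it by this subnet's messages in the round. Put $m=6J$.

For $f<j\le f+J$, the score of these messages with respect to $v_j$ is
\[
S_j=\sum_iS_{ij},\qquad
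S_{ij}=\nabla_{v_j}\log\widetilde A_i(\pi_1,V)-\nabla_{v_j}\log\widetilde A_i(\pi_0,V).
\]
As the transcript grows, each $S_{ij}$ is a martingale given $(V,\pi_0)$, and it changes only when $i$ speaks. Hence $[S_j]=\sum_i[S_{ij}]$. Applying Fact~\ref{f:burk} in both directions,
\begin{equation}\label{eq:burk}
\|S_j\|_{2m}^2\le(2m)^4\sum_i\|S_{ij}\|_{2m}^2 .
\end{equation}

Set $X_j=\|S_j\|_{2m}^2/b$, with the conventions $X_f=b$ and $X_{f+J+1}=0$. We claim that for $f<j\le f+J$ and $\pi\in\{\pi_0,\pi_1\}$,
\begin{equation}\label{eq:grad}
\|\nabla\bar\psi_{ij\pi}(u_j)\|_{2m}^2\lesssim\frac{J^6}b\,(m+X_{j-1}+X_j).
\end{equation}
For $j=f+1$, this is the uniform gradient bound in Lemma~\ref{lem:test}(i). For larger $j$, apply Lemma~\ref{lem:align} with $\theta=(v_{j-1},v_j)$ and $h=c_1b|\nabla\bar\psi_{ij\pi}|^2/J^6$. The observation $Y$ consists of $\pi_1$ and the other hidden vectors. Under $Q$, $\theta$ is independent of $\pi_0$ and those vectors, so the score of $Y$ is $(S_{j-1},S_j)$. This proves \eqref{eq:grad}.

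Only links $j$ and $j+1$ involve $v_j$. Combining \eqref{eq:A}, \eqref{eq:burk} and \eqref{eq:grad},
\[
X_j\le\chi\,(m+X_{j-1}+X_j+X_{j+1}),\qquad
\chi\lesssim\frac{m^4J^6\kappa\alpha^2}{b^2}\lesssim J^{-2}.
\]
For large $d$ we have $\chi\le1/4$. The sequence $m+8\chi b\,2^{-(j-f)}$, with the same boundary values, satisfies the reverse inequalities. The $X_j$ are finite, and the coefficient matrix is nonnegative with row sums at most $3\chi<1$. Therefore
\begin{equation}\label{eq:decay}
X_j\le m+8\chi b\,2^{-(j-f)}\qquad(f<j\le f+J).
\end{equation}
In particular, $X_{f+J}\le m+2$.

\textit{Step 4: the two likelihoods are close.} Let $\pi\in\{\pi_0,\pi_1\}$. For $f<j\le f+J$, apply Lemma~\ref{lem:align} with $\theta=v_j$ to the sets of Lemma~\ref{lem:test}(ii). By \eqref{eq:decay},
\[
Q\big[|\psi_{ij\pi}-\bar\psi_{ij\pi}|(u_j)>d^{-3}\big]\le\big(C(m/b+\chi)\big)^m\le2^{-m}\le d^{-6}.
\]
For $j>f+J$, the score with respect to $(v_{j-1},v_j)$ is either $(S_{f+J},0)$ or zero. Lemmas~\ref{lem:align} and~\ref{lem:test}(iii) give
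\[
Q\Big[\Big|\psi_{ij\pi}(u_j)-\int_{\mathcal U}\psi_{ij\pi}\Big|>b^{-1.2}\Big]\le(Cm\,b^{-0.1})^m\le d^{-6}.
\]
On these exceptional events the differences are $O(J)$. Using \eqref{eq:A} and \eqref{eq:regime},
\[
\sqrt\kappa\,\|A_i(\pi,V)-\widetilde A_i(\pi,V)\|_2
\lesssim bH\big(Jd^{-3}+b^{-1.2}\big)+\frac{d^2}{\epsilon\sqrt\kappa}\lesssim Hb^{-0.2}.
\]

Let $Z_i$ be the ratio $A_i/\widetilde A_i$, divided by its value at $\pi_0$. Given $(V,\pi_0)$, it is a $Q$-martingale that starts at one and changes only when $i$ speaks. The likelihood ratio of the subnet's messages is $Z=\prod_iZ_i$. By the last display, the final values satisfy
\[
\mathcal E:=\sum_i\|Z_i-1\|_2^2\lesssim H^2b^{-0.4}.
\]
Stop as soon as $Z\ge2$ or some $Z_i\le1/2$, and call the stopped value $Z'$. Before stopping, an increment of $Z$ is at most four times the increment of the speaker's $Z_i$ in absolute value. Hence $\|Z'-1\|_2^2\le16\mathcal E$. By the inequalities of Chebyshev and Kolmogorov, stopping occurs with probability at most $20\mathcal E$. The expected conditional total variation for this subnet and round is thus
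\[
\E_Q(1-Z)_+\le4\sqrt{\mathcal E}+20\mathcal E\lesssim Hb^{-0.2}.
\]

\textit{Step 5: summation.} Under both $P$ and $Q$, the subnets act independently in a round, given $V$ and the earlier rounds. Coupling round by round gives $\mathrm{TV}(P,Q)\lesssim NTHb^{-0.2}$. This is below $0.1$ when $C_0$ is large, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proofs of Corollaries~\ref{cor:tight} and~\ref{cor:flat}]
If $\zeta=0$ and $s\epsilon^2\le d$, then $G/\sqrt n\le\sigma_{\rm p}$. Thus $\alpha_1$ is of order $GD\sqrt{d\kappa\log(1/\delta)}/(n\epsilon)$, and Corollary~\ref{cor:tight} follows from the two theorems.

A protocol with no local aggregation remains valid when its components are regrouped into $aN$ subnets of $\kappa/a$ components each. Regrouping multiplies $\sqrt\kappa/n$ by $\sqrt a$. Theorem~\ref{thm:low} then gives Corollary~\ref{cor:flat}.
\end{proof}

\subsection{Proofs of Lemmas}
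\begin{proof}[Proof of Lemma~\ref{lem:phi}]
The function $e^{-\Phi_c/\tau}$ is a convolution of log-concave functions, so $\Phi_c$ is convex~\cite{prek}. Differentiation gives
\[
\nabla\Phi_c(y)=\lambda(y-M_c),\qquad
\nabla^2\Phi_c(y)=\lambda I-\tfrac{\lambda^2}\tau\mathrm{Cov}(\nu_c)\preceq\lambda I .
\]
Taking expectations gives the convexity, smoothness and gradient of $\Phi$.

By the Gibbs variational principle, for every $\nu$,
\begin{equation}\label{eq:var}
\int F_c\,d\nu+\tau\KL(\nu\|\mathcal N_y)=\Phi_c(y)+\tau\KL(\nu\|\nu_c).
\end{equation}
Choosing $\nu=\mathcal N(y,\frac{\tau}{\lambda\varrho^2}I)$ gives
\[
\Phi_c(y)\le F_c(y)+\frac G\varrho\sqrt{\frac{\tau d}\lambda}+\tau d\log\varrho
\le F_c(y)+\frac{4\Lambda^2\sigma^2}\lambda .
\]

Define $\nu_*$ and $\Phi_*$ like $\nu_c$ and $\Phi_c$, with $F$ in place of $F_c$. Put
\[
\Gamma=\E\int(F-F_c)\,d\nu_c,\qquad W=\|W_2(\nu_c,\nu_*)\|_2 .
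\]
Choosing $\nu=\nu_*$ in \eqref{eq:var} and taking expectations shows that $\Phi\le\Phi_*$. The analogue of \eqref{eq:var} for $F$, evaluated at $\nu_c$, then gives
\[
\tau\E\KL(\nu_c\|\nu_*)=\Gamma+\Phi(y)-\Phi_*(y)\le\Gamma .
\]
By Fact~\ref{f:gibbs}, $\frac\lambda2W^2\le\Gamma$.

We next bound $\Gamma$. Replacing one record changes $\nabla F_c$ by at most $2G/n$. By Fact~\ref{f:gibbs}, it moves $\nu_c$ by at most $2G/(\lambda n)$ in $W_2$. Exchanging each record with a conditionally independent copy therefore gives
\[
\E\int(F^\omega-F_c)\,d\nu_c\le\frac{2G^2}{\lambda n}.
\]
The measure $\nu_*$ is deterministic and $\E F^\omega=F$, so
\[
\E\int(F-F^\omega)\,d\nu_c=\E\int(F-F^\omega)\,d(\nu_c-\nu_*)\le\zeta W .
\]
Thus $\frac\lambda2W^2\le\Gamma\le2G^2/(\lambda n)+\zeta W$. Solving gives $W\le2(\zeta+G/\sqrt n)/\lambda$ and $\Gamma\le2\sigma^2/\lambda$. Finally, $\|M_c-\E M_c\|_2\le W$, and $\int F_c\,d\nu_c\le\Phi_c(y)$ by \eqref{eq:var}.
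\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Condition on the records, and let $U=F_c+\frac\lambda2|\cdot-y|^2$. The noise $\eta\xi^k$ has covariance $2\eta\tau I$, and $\eta\le1/(\beta+\lambda)$. The minimizer of $U$ is within $G/\lambda$ of $y$. For $k\ge K/2$, Fact~\ref{f:gibbs} gives
\begin{equation}\label{eq:mix}
\lambda W_2(\nu^k,\nu_c)\le e^{-2\Lambda}\big(G+\sqrt{2\Lambda}\,\sigma\big)
+\frac{2\sqrt8\,(1+\beta/\lambda)\Lambda\sigma}{\sqrt K}\le B .
\end{equation}
So the conditional mean of $\lambda\bar w_c$ is within $B$ of $\lambda M_c$. This proves the bound on the bias.

The map $w\mapsto w-\eta\nabla U(w)$ is $(1-\eta\lambda)$-Lipschitz. Hence $\lambda\bar w_c$ is $(2/K)$-Lipschitz in each $\xi^k$. By the Efron--Stein inequality, its conditional variance is at most $K(2/K)^2K\sigma_{\rm p}^2=4\sigma_{\rm p}^2$. By Lemma~\ref{lem:phi} and $B\le\sigma$, its conditional mean has variance at most $(2\sigma+B)^2\le9\sigma^2$. The total variance is at most $13\sigma^2$.

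Finally, convexity and \eqref{eq:mix} give $\E F(\bar w_c)\le\E\int F\,d\nu_c+GB/\lambda$. Since $GB\le\sqrt\Lambda\,\sigma^2$, the last claim follows from Lemma~\ref{lem:phi}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pure}]
We may assume that each component draws its next bit from a law that depends only on its dataset and on the transcript visible in its subnet. Replace each such bit by a long run of independent $\epsilon$-randomized responses, which all parties decode by majority.

For long enough runs, the new transcript is within $\delta/100$ in total variation of a post-processing of the old one. Suppose that $x$ has at most two non-null records, and fix the datasets of the other components. Then, for every event $E$,
\[
\Pr[E\mid x]\le e^{2\epsilon}\Pr[E\mid\bot]+4\delta,
\]
and the same holds with $x$ and $\bot$ exchanged. Every transmitted bit has conditional probability in $[\frac1{1+e^\epsilon},\frac{e^\epsilon}{1+e^\epsilon}]$. One bit therefore changes $\log R_i$ by at most $\epsilon$.

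Now let each component track its own $R_i$. As soon as $|\log R_i|>4\epsilon$, it switches permanently to the next-bit law of the dataset $\bot$. This freezes $R_i$, so $|\log R_i|\le5\epsilon$ always.

In the protocol without switching, let $E_+$ and $E_-$ be the events that $\log R_i$ first leaves $[-4\epsilon,4\epsilon]$ upward and downward. Then
\[
\Pr[E_+\mid x]\ge e^{4\epsilon}\Pr[E_+\mid\bot],\qquad
\Pr[E_-\mid\bot]\ge e^{4\epsilon}\Pr[E_-\mid x].
\]
Combined with the privacy inequalities, these give $\Pr[E_+\mid x]\le5\delta/\epsilon$ and $\Pr[E_-\mid x]\le2\delta/\epsilon$. The two protocols agree until the first switch, so a union bound over the $N\kappa$ components completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $P_r$ be the orthonormal Hermite polynomials. Let $\phi_r$ be the symmetric Hermite coefficient tensors of $\phi$. Then $\sum_r|\phi_r|^2\le1$, and $\ip{\phi_r}{u^{\otimes r}}=\E[\phi(g)P_r(\ip gu)]$ for unit $u$. Let $a_r$ be the mean of $P_r$ under $\mathcal N(0,\gamma)$. It vanishes for odd $r$, and
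\[
a_2=-(1-\gamma)/\sqrt2,\qquad |a_r|\le(1-\gamma)^{r/2}.
\]
With $\Psi(y)=\E\phi(g+y)$, we have
\begin{equation}\label{eq:psi}
\psi(u)=(1-\varpi)\sum_ra_r\ip{\phi_r}{u^{\otimes r}}
+\frac\varpi2\big(\Psi(u/\sqrt\gamma)+\Psi(-u/\sqrt\gamma)\big).
\end{equation}
This formula extends $\psi$ to an even function on the unit ball. Define $\bar\psi$ by deleting the terms with $r>20J$ from the series.

We use two derivative bounds. On the unit ball, $|\nabla^l\ip{\phi_r}{u^{\otimes r}}|\le r^l|\phi_r|$. Also, Bessel's inequality gives $|\nabla^l\Psi|\le\sqrt{l!}$ everywhere.

(i) These bounds, Cauchy--Schwarz and $\varpi\le\gamma$ give $|\bar\psi|\lesssim J$ and $|\nabla\bar\psi|+|\nabla^2\bar\psi|\lesssim J^3$. The gradient is odd, so it has mean zero on $\mathcal U$. By \eqref{eq:poin}, $\|\nabla\bar\psi\|_2\lesssim J^3/\sqrt b$. The function $|\nabla\bar\psi|$ is $O(J^3)$-Lipschitz, so Fact~\ref{f:sphere} gives the exponential bound.

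(ii) Put $k_u(g)=\sum_{r>20J}a_rP_r(\ip gu)$, so that $(\psi-\bar\psi)(u)=(1-\varpi)\E[\phi k_u]$. We have
\[
\E[k_uk_{u'}]=\sum_{r>20J}a_r^2\ip u{u'}^r .
\]
This is at most $1/\gamma\le d$ when $u=u'$. It is at most $4(3/4)^{20J}\le4d^{-8}$ when $|\ip u{u'}|\le3/4$.

Fix $v$. Suppose the exceptional set contained $d^8$ vectors $v'$ whose pairwise inner products are at most $1/2$ in absolute value. The corresponding vectors $u$ have inner products in $[1/4,3/4]$. Average their functions $k_u$, with the signs of $\E[\phi k_u]$. Cauchy--Schwarz gives $d^{-6}\le d^{-7}+4d^{-8}$, which is false. Hence the exceptional set is covered by fewer than $d^8$ sets of the form $\{|\ip{v'}{v''}|>1/2\}$. Its measure is at most $2d^8e^{-b/8}\le e^{-b/10}$.

(iii) The derivative bounds and the decay of $a_r$ give $|\nabla^l\psi|\lesssim\gamma^{-5}$ on the unit ball for $l\le4$. By \eqref{eq:psi} and the choice of $\varpi$,
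\[
\nabla^2\psi(0)=\sqrt2\,\big(\varpi/\gamma-(1-\varpi)(1-\gamma)\big)\phi_2=0 .
\]
The mean of a function $f$ over a sphere of radius at most one in $\R^b$ differs from its value at the center by at most $\sup|\Delta f|/(2b)$. Apply this to $f=\nabla^2\psi$ in each half of $u$. Since $|\Delta\nabla^2\psi|\le\sqrt b\,|\nabla^4\psi|$, we get
\[
\Big|\int_{\mathcal U}\nabla^2\psi\Big|\lesssim\gamma^{-5}b^{-1/2}.
\]
Also $\int_{\mathcal U}\nabla\psi=0$, because $\psi$ is even. Now apply \eqref{eq:poin} with $q=b^{0.1}$ to $\psi-\int_{\mathcal U}\psi$, then to $\nabla\psi$, then to $\nabla^2\psi$. This gives
\[
\Big\|\psi-\int_{\mathcal U}\psi\Big\|_q\le C\gamma^{-5}(q/b)^{3/2}=C\gamma^{-5}b^{-1.35}\le b^{-1.2}/e .
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:align}]
Let $p(y)=\int p(y|\theta)\,d\theta$ and $\iota=\log(p(y|\theta)/p(y))$. Put $I=m+\iota_+$. For each $y$ we have $\int e^{\iota_+}d\theta\le2$. The entropy inequality and Fact~\ref{f:sphere} give, for every Lipschitz $f$,
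\[
\int\iota_+f^2\le\Ent(f^2)+\int f^2\le\frac Cb\int|\nabla f|^2+\int f^2 .
\]
Take $f^2=I^{m-1}p(y|\cdot)$. Since $I\ge m$, we have $|\nabla f|\le f\,|\nabla_\theta\log p(y|\theta)|$. Integrating over $y$,
\[
\E I^m\le(m+1)\,\E I^{m-1}+\frac Cb\,\E\big[I^{m-1}|S|^2\big].
\]
H\"older's inequality gives $\|I\|_m\le m+1+C\|S\|_{2m}^2/b$.

Next, $\E e^{h_Y(\theta)-\iota}=\int p(y)\int e^{h_y}d\theta\,dy\le2$, so $\|(h_Y(\theta)-\iota)_+\|_m\le2m$. The first claim follows from $h\le\iota_++(h-\iota)_+$. For the second, take $h_y=q\mathbf 1_{E_y}$ and apply Markov's inequality.
\end{proof}

\subsection{Privacy Analysis}
\begin{proof}[Proof of Proposition~\ref{prop:dp}]
A record is used only by its own component, in at most one round. In that round the component answers $K$ queries, at points determined by the earlier transcript. Each query has $L_2$-sensitivity $2G$ and receives Gaussian noise of variance $4G^2K/\mu^2$ per coordinate. Given the earlier transcript, no other message depends on the record.

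By adaptive composition, the transcript is $(\mu^2/2)$-zero-concentrated DP. It is therefore $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-DP~\cite{bs}. By \eqref{eq:sigma}, the first parameter is at most $\epsilon$.
\end{proof}

\end{document}
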